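# A Square-Integral Threshold for Characteristic Kernels on the Semigroup $\mathbb{R}_+^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded continuous semigroup kernel on $\mathbb{R}_+^n$ is given by the Laplace transform of a measure, and it is known to be characteristic when that measure has full support. We determine how large the holes in the support may be. For $n\ge2$ and positive non-decreasing $h$, all kernels whose support comes within $h(|t|)$ of every point $t$ are characteristic if and only if $\int^\infty h(r)^{-2}\,dr/r=\infty$. For a separated support in a cone interior to the orthant, with $N(r)$ points of norm at most $r$, the condition $\int^\infty (N(r)/r^n)^2\,dr/r=\infty$ is sufficient, and no lower bound on $N$ with a convergent integral is. Without the cone this condition is no longer sufficient, but the critical power of $\log r$ is unchanged.

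## 1 Introduction

A kernel is *characteristic* if distinct probabilities have distinct mean elements in its reproducing kernel Hilbert space. A two-sample test based on mean elements needs this property to detect every alternative. For real continuous shift-invariant kernels on $\mathbb{R}^n$, it holds exactly when the spectral measure has full support [12]. Fukumizu, Sriperumbudur, Gretton and Schölkopf [5] extended this criterion to locally compact Abelian groups. They also considered the kernels $\phi(x+y)$ on the semigroup $\mathbb{R}_+^n$, which are used for histograms [4], and proved that full support is sufficient there [5, Theorem 14].

We ask how far this last theorem can be improved. For $n=1$, Müntz's theorem gives the answer: a separated support with counting function $N$ gives a characteristic kernel if and only if $\int^\infty (N(r)/r)\,dr/r=\infty$. In several variables, very thin sets can suffice because of their special position [6], so one asks what density is enough regardless of position.

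The best answer known to us comes from the work of Korevaar and Hellerstein [7], Ronkin [11] and Berndtsson [2] on uniqueness sets of bounded holomorphic functions. It says that a separated set in an interior cone suffices if $\limsup N(r)/r^n>0$. Other versions of the multivariate Müntz problem are studied in [3, 8, 9].

We replace positive density by the exact threshold, which for every $n\ge2$ is

$$\int^\infty\Big(\frac{N(r)}{r^n}\Big)^2\frac{dr}{r}=\infty .\tag{1}$$

The square does not appear in dimension one. It arises because a bounded function can acquire $M$ nearly radial zero sheets at distance $R$ at a cost of $(M/R)^2$, whereas $M$ zeros on a half-line cost $M/R$. In particular, the direct analogue $\sum|t|^{-n}=\infty$ of Müntz's condition is not sufficient for separated sets. (For sets of lattice points, its sufficiency is a conjecture associated with Korevaar. Our counterexamples are not required to lie in a lattice and do not bear on that case.)

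Section 2 reduces the question to zeros of holomorphic functions. Section 3 proves the sufficient conditions, in a form that covers arbitrary closed supports. It borrows the semicircular means of Ahlfors [1], and Berndtsson's idea [2] of counting real zeros through the mass of the complex zero set near them. The new step is a recursion over scales that produces the square. Section 4 constructs explicit counterexamples. They show that (1) is optimal, determine the admissible size of holes, and show that the cone cannot be omitted.

## 2 Preliminaries: Semigroup kernels and their spectra

Throughout, $n\ge2$. A *kernel* means a function $\phi(x+y)$ on $\mathbb{R}_+^n\times\mathbb{R}_+^n$ with

$$\phi(x)=\int_{\mathbb{R}_+^n}e^{-t\cdot x}\,d\Lambda(t),$$

where $\Lambda$ is a finite non-negative measure. All bounded continuous positive definite semigroup kernels have this form [5, Theorem 13]. We call $S=\operatorname{supp}\Lambda$ the *spectrum*.

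A set $T$ is *$\ell$-separated* if its points are at mutual distance at least $\ell$, and *separated* if this holds for some $\ell>0$. Put $N_T(r)=\#\{t\in T:|t|\le r\}$. An *interior cone* is a closed cone $\Gamma$ with non-empty interior such that $\Gamma\setminus\{0\}\subset(0,\infty)^n$.

Let $\mathbb{C}_+=\{\operatorname{Re}z>0\}$, $\Omega=\mathbb{C}_+^n$ and $\mathbf 1=(1,\dots,1)$. Products and exponentials of vectors are taken coordinatewise. A holomorphic function on $\Omega$ is called *real* if it is real on $(0,\infty)^n$.

**Lemma 1.** *(i) If a kernel is not characteristic, some bounded real holomorphic $F\not\equiv0$ on $\Omega$ vanishes on $S\cap(0,\infty)^n$.*

*(ii) Let $G\not\equiv0$ be bounded, real and holomorphic on $\Omega$, and put $Z_G=\{t\in\mathbb{R}_+^n:G(t+\mathbf 1)=0\}$. No kernel with spectrum in $Z_G$ is characteristic.*

*Proof.* For probabilities $P,Q$, let $F(t)=\int e^{-t\cdot x}d(P-Q)(x)$. By Fubini's theorem, the squared distance between their mean elements is $\int F^2d\Lambda$. It is zero exactly when $F=0$ on $S$. Uniqueness of Laplace transforms gives (i).

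For (ii), let $H(w)=G(w)\prod_\nu(w_\nu-1)(w_\nu+1)^{-2}$. The integrals $\int|H(x+iy)|^2dy$ are bounded for $x\in(0,\infty)^n$. By the Paley–Wiener theorem [13, Chapter III], $H$ is therefore the Laplace transform of some $f\in L^2(\mathbb{R}_+^n)$, which is real and nonzero. The function $e^{-\mathbf 1\cdot x}f(x)$ is integrable, has integral $H(\mathbf 1)=0$, and has transform $H(t+\mathbf 1)$. Take its normalized positive and negative parts as the densities of $P$ and $Q$. $\square$

## 3 Characteristic kernels with sparse spectra

### 3.1 Superharmonic functions on a half-plane

We first collect some classical facts. For a function $q$ on $\mathbb{C}_+$, write

$$W_q(R)=\frac1R\int_{-\pi/2}^{\pi/2}q(Re^{i\psi})\cos\psi\,d\psi .$$

**Lemma 2.** *Let $q\ge0$ be superharmonic on $\mathbb{C}_+$ and let $R>0$. The following hold with absolute constants.*

*(i) $R^{-1}\int_R^{2R}q(r)\,dr\le C\max(R,R^{-1})\,q(1)$.*

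*(ii) Suppose that $q$ is continuous, and bounded on $|z|=R$ and $|z|=2R$. Let $U_q$ be the bounded harmonic function on $\mathbb{C}_+\cap\{|z|<2R\}$ with boundary values $q$ on the arc and $0$ on the diameter. Then $q\ge U_q$, $W_q(R)\ge W_q(2R)$, and*

$$\min_{[R,3R/2]}(q-U_q)\le CR\,\big(W_q(R)-W_q(2R)\big).$$

*For $r\in[R,3R/2]$ we have $U_q(r)=\int\Pi(r,\psi)q(2Re^{i\psi})\,d\psi$, where $\Pi$ is independent of $q$ and $0\le\Pi\le C\cos\psi$.*

*Proof.* (i) Since $q$ is an increasing limit of Green potentials, it suffices to treat $q(z)=\log|(z+\bar\omega)/(z-\omega)|$ with $\omega\in\mathbb{C}_+$. For this function,

$$q(1)\ge\frac{2\operatorname{Re}\omega}{(1+|\omega|)^2},\qquad \frac1R\int_R^{2R}q(r)\,dr\le \frac{CR\operatorname{Re}\omega}{(R+|\omega|)^2}.$$

To see the second inequality, scale to $R=1$. If $\operatorname{dist}(\omega,[1,2])\ge1/2$, use $q(r)\le2r\operatorname{Re}\omega/|r-\omega|^2$. Otherwise use the integrability of the logarithm. The two inequalities give (i).

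(ii) The minimum principle gives $q\ge U_q$. Extend $U_q$ to the disc by odd reflection. Poisson's formula gives the bound on $\Pi$, and the first Fourier coefficient gives $W_{U_q}(R)=W_q(2R)$. So $p=q-U_q\ge0$ has $W_p(R)=W_q(R)-W_q(2R)$. In the half-disc slit along $[R,3R/2]$, the function $p$ is at least its minimum on the slit times the harmonic measure of the slit. Integrate this over $|z|=R$. $\square$

### 3.2 Real zeros of a bounded holomorphic function

Fix a real holomorphic $F\not\equiv0$ on $\Omega$ with $|F|\le1/2$. In this subsection, constants depend only on $n$ and $F$. Put $u=\log|F|$ and

$$\chi(s)=\prod_\nu\cosh^{-2}s_\nu,\qquad V(w)=-\int_{\mathbb{R}^n}\chi(s)\,u(e^sw)\,ds,\qquad v(\sigma,\psi)=V(e^{\sigma+i\psi}).$$

Note that $V(\bar w)=V(w)$. A *direction* is a vector $\theta\in(0,1]^n$ with largest coordinate $1$. Its smallest coordinate is denoted by $\theta_*$.

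**Lemma 3.** *The function $V$ is positive, continuous and plurisuperharmonic, and has the following properties.*

*(a) $V(w)\le C\max_\nu|w_\nu|$ whenever $\min_\nu|w_\nu|\ge1/2$.*

*(b) The weak derivatives of $v$ satisfy*

$$|\nabla_\sigma v|+|\nabla_\sigma^2v|+\cos\psi_\nu\,\big(|\partial_{\psi_\nu}v|+|\partial_{\psi_\nu}\nabla_\sigma v|\big)\le Cv.$$

*(c) There is $C_1$ such that, for every direction $\theta$ and every $z\in\mathbb{C}_+$ with $|z|\ge1/\theta_*$, the function*

$$y\mapsto C_1|y|^2/|z|-V\big(\theta(z\mathbf 1+iy)\big)$$

*is convex on $\{y\in\mathbb{R}^n:|y|\le|z|/2\}$.*

*Proof.* Summing Lemma 2(i) over dyadic intervals gives $\int q(e^s)\cosh^{-2}s\,ds\le Cq(1)$. Applied in each variable, this gives $V(x)\le C|u(x)|$ for $x\in(0,\infty)^n$. Thus $V\not\equiv\infty$, and $V$ is plurisuperharmonic by the theorems of Fatou and Tonelli.

We may compute as if $v$ were smooth. Indeed, the arguments below apply to its mollifications on slightly smaller tubes, and the resulting bound on $\nabla\log v$ makes the mollifications converge locally uniformly.

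Derivatives in $\sigma$ fall on $\chi$, so $|\partial_\sigma^\alpha v|\le C_\alpha v$. For real vectors $b$, plurisuperharmonicity gives

$$\nabla_\psi^2v[b,b]\le-\nabla_\sigma^2v[b,b]\le Cv|b|^2.\tag{2}$$

If $f>0$ and $f''\le K^2f$ on $(-\pi/2,\pi/2)$, then variation of constants gives

$$0<f(\psi+\tau)\le f(\psi)\cosh K\tau+f'(\psi)K^{-1}\sinh K\tau$$

for both signs of $\tau$. Hence $|f'(\psi)|\le C_Kf(\psi)/\cos\psi$ and $f\le C_Kf(0)$.

Apply this in the variable $\psi_\nu$ to $v$ and to $4v+\partial_{\sigma_{\nu'}}v$. The latter function is defined like $v$, with a weight between $2\chi$ and $6\chi$, and it also satisfies (2). We obtain (b), and also $V(w)\le CV(|w_1|,\dots,|w_n|)$.

For (a), let $x\in[1,\infty)^n$ and $R=\max x_\nu$. Multiplying coordinates by positive factors bounded above and below changes $V$ by a bounded factor. Lemma 2(i) for $q(z)=V(\mathbf 1+zx/R)$ therefore gives $V(x)\le CR\,V(\mathbf 1)$, and (a) follows.

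For (c), consider a line $w+i\tau b$ with $b$ real, and put $\kappa=\max|b_\nu/w_\nu|$. At $\tau=0$, its logarithmic coordinates satisfy

$$|\sigma_\nu'|\le\kappa,\quad|\sigma_\nu''|\le\kappa^2,\quad|\psi_\nu'|\le\kappa\cos\psi_\nu,\quad|\psi_\nu''|\le2\kappa^2\cos\psi_\nu .$$

The chain rule, (b) and (2) give $\partial_\tau^2V\le C\kappa^2V(w)$. Take $w=\theta(z\mathbf 1+iy)$ and $b=\theta e$ with $|e|=1$. Then $\kappa\le2/|z|$, and $V(w)\le C|z|$ by (a). $\square$

The next lemma is the main estimate. It bounds the kink of $V$ along the real points by a square-summable sequence.

**Lemma 4.** *Let $\theta$ be a direction. For the integers $j$ with $2^j\ge1/\theta_*$, there are numbers $\varepsilon_j=\varepsilon_j(\theta)\ge2^{-j/2}$, points $r_j\in[2^j,\tfrac32 2^j]$ and real-affine functions $L_j$ on $\mathbb{C}^n$ such that $\sum_j\varepsilon_j^2\le C$ and*

$$|V(r_j\theta e^\zeta)-L_j(\zeta)|\le C\,2^j\varepsilon_j|\zeta|\qquad(|\zeta|\le c\,2^{-j/2}).$$

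*The constants do not depend on $\theta$.*

*Proof.* For $y\in\mathbb{R}^n$, define

$$q_y(z)=\tfrac12V\big(\theta(z\mathbf 1+iy)\big)+\tfrac12V\big(\theta(z\mathbf 1-iy)\big),\qquad D(z,y)=q_0(z)-q_y(z)+C_1\frac{|y|^2}{|z|}.$$

Each $q_y$ is positive and superharmonic on $\mathbb{C}_+$. In the range of Lemma 3(c), $D(z,\cdot)$ is convex and even and vanishes at $0$, so it is non-negative.

Put $\delta_j=W_{q_0}(2^j)-W_{q_0}(2^{j+1})$. Lemmas 2(ii) and 3(a) give $\delta_j\ge0$ and $\sum\delta_j\le C$. For $|\eta|\le1/2$, let

$$E_j(\eta)=2^{-j}\int_{-\pi/2}^{\pi/2} D(2^je^{i\psi},2^j\eta)\cos\psi\,d\psi=W_{q_0}(2^j)-W_{q_{2^j\eta}}(2^j)+2C_1|\eta|^2 .$$

These functions are convex, uniformly bounded, and zero at $0$. Use the monotonicity of $W_{q_y}$ with $y=2^j\eta$ held fixed, and then convexity:

$$E_j(\eta)\le\delta_j+2C_1|\eta|^2+E_{j+1}(\eta/2)\le\delta_j+2C_1|\eta|^2+\tfrac12E_{j+1}(\eta).$$

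Iterating gives

$$E_j(\eta)\le\sum_{k\ge0}2^{-k}\delta_{j+k}+4C_1|\eta|^2.\tag{3}$$

Define $\varepsilon_j^2=2^{-j}+\sum_{k\ge0}2^{-k}\delta_{j+k}$. Then $\sum\varepsilon_j^2\le C$.

We now pass from semicircles to a real point. Let $R=2^j$. By Lemma 2(ii), there is $r=r_j\in[R,3R/2]$ with $q_0(r)-U_{q_0}(r)\le CR\delta_j$. For $|y|\le R/2$, the inequalities $q_y\ge U_{q_y}$, $q_0-q_y\le D$ and $D\ge0$ give

$$q_0(r)-q_y(r)\le CR\delta_j+U_{q_0}(r)-U_{q_y}(r)\le CR\delta_j+CR\,E_{j+1}\Big(\frac{y}{2R}\Big).$$

By (3), $D(r,y)\le C(R\varepsilon_j^2+|y|^2/R)$. Use this on the sphere $|y|=cR\varepsilon_j$, with $c$ so small that the radius is at most $R/2$. Convexity gives $0\le D(r,y)\le C\varepsilon_j|y|$ inside the sphere. Since $V(\bar w)=V(w)$, we obtain

$$\big|V\big(\theta(r\mathbf 1+iy)\big)-V(r\theta)\big|\le C\varepsilon_j|y|\qquad(|y|\le cR\varepsilon_j).\tag{4}$$

Finally, let $\zeta=\alpha+i\beta$. By Lemma 3, $v$ and $\nabla_\sigma v$ are $CR$-Lipschitz on a ball of fixed radius about $(\log(r\theta),0)$. Also, $\log(\mathbf 1+i\beta)=i\beta+O(|\beta|^2)$. Hence

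$$V(r\theta e^\zeta)=V\big(\theta(r\mathbf 1+ir\beta)\big)+\alpha\cdot\nabla_\sigma v(\log(r\theta),0)+O(R|\zeta|^2).$$

Since $|\zeta|\le c2^{-j/2}\le c\varepsilon_j$, the claim follows from (4). $\square$

**Proposition 5.** *Let $\theta$ be a direction, $R=2^j\ge1/\theta_*$ and $0<\ell\le\theta_*R$. If $T$ is an $\ell$-separated set of zeros of $F$ in the box $B_j(\theta)=\prod_\nu(\theta_\nu R/2,\theta_\nu R]$, then*

$$\ell^{n-1}\,\#T\le C\,\varepsilon_j(\theta)\,R^n\,\frac{\theta_1\cdots\theta_n}{\theta_*}.$$

*Proof.* If $\ell>\theta_*\sqrt R$, this follows from the volume bound $\ell^n\#T\le CR^n\theta_1\cdots\theta_n$ and from $\varepsilon_j\ge R^{-1/2}$. Otherwise, put $\lambda_\nu=c_0\ell/(\theta_\nu R)$, with $c_0<1/2$ so small that Lemma 4 applies to $\lambda\zeta$ for all $|\zeta|\le3$.

Fix a smooth $\varphi\ge0$ on $\mathbb{C}^n$, supported in $|\zeta|<3$ and equal to $1$ on $|\zeta|\le2$. For $s\in\mathbb{R}^n$, let

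$$J(s)=\int_{\mathbb{C}^n}u(r_j\theta e^{s+\lambda\zeta})\,\Delta\varphi(\zeta)\,d\zeta .$$

Subharmonicity gives $J\ge0$. Since $\Delta\varphi$ annihilates affine functions, Fubini's theorem and Lemma 4 give

$$\int\chi J\,ds=-\int V(r_j\theta e^{\lambda\zeta})\,\Delta\varphi(\zeta)\,d\zeta\le CR\,\varepsilon_j\max_\nu\lambda_\nu .\tag{5}$$

We use Lelong's inequality [10]: if a holomorphic $f\not\equiv0$ vanishes at the centre of a unit ball in its domain, then $\Delta\log|f|$ gives that ball mass at least $c_n>0$.

Write each $t\in T$ as $r_j\theta e^{s(t)}$, so that $|s_\nu(t)|\le\log3$. By Lelong's inequality, $J\ge c_n$ on the ellipsoid $\{s(t)+\lambda\xi:\xi\in\mathbb{R}^n,\ |\xi|\le1\}$. Also $\chi\ge c$ there. These ellipsoids are disjoint, because a common point would force $|t-t'|\le2c_0\ell$. Thus the left side of (5) is at least $c\,\lambda_1\cdots\lambda_n\#T$. Substituting the values of $\lambda_\nu$ finishes the proof. $\square$

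### 3.3 Sufficient conditions

For an interior cone $\Gamma$, we measure the size of the spectrum at all resolutions at once:

$$A_\Gamma(r)=\sup\big\{\ell^{n-1}\#T:\ 0<\ell\le r,\ \ T\subset S\cap\Gamma\cap\{1\le|t|\le r\}\text{ is $\ell$-separated}\big\}.$$

Up to a constant, this also dominates the $(n-1)$-dimensional Hausdorff measure of the same part of $S$.

**Theorem 6.** *A kernel is characteristic if, for some interior cone $\Gamma$,*

$$\int_1^\infty\Big(\frac{A_\Gamma(r)}{r^n}\Big)^2\frac{dr}r=\infty .$$

*In particular, it is characteristic if $S\cap\Gamma$ contains a separated set $T$ such that $N_T$ satisfies (1).*

*Proof.* Suppose that the kernel is not characteristic, and take $F$ from Lemma 1. The boxes $B_j(\theta)$, with $j\in\mathbb{Z}$ and each $\theta_\nu$ a power of $2$, partition $(0,\infty)^n$. Only finitely many $\theta$ occur among the boxes meeting $\Gamma$. After a fixed dilation, we may assume that all points counted by $A_\Gamma$ lie in boxes with $2^j\ge1/\theta_*$. Let $\bar\varepsilon_j$ be the sum of $\varepsilon_j(\theta)$ over these directions.

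Consider an $\ell$-separated set counted by $A_\Gamma(2^J)$. The boxes with $\theta_*2^j<\ell$ lie in a ball of radius $C\ell$, so together they contain a bounded number of its points. Proposition 5 applies to the others. Therefore

$$2^{-Jn}A_\Gamma(2^J)\le C2^{-J}+C\sum_{j\le J}2^{-(J-j)n}\,\bar\varepsilon_j .$$

The right side is square-summable in $J$ by Young's inequality. As $A_\Gamma$ is monotone, the integral converges. $\square$

Because the constants in Proposition 5 are uniform in $\theta$, we can also allow points near the boundary.

**Theorem 7.** *A kernel is characteristic if its spectrum contains a separated set $T\subset\mathbb{R}_+^n$ with*

$$\limsup_{R\to\infty}\ \frac1{(\log\log R)^2}\int_1^R\Big(\frac{N_T(r)}{r^n}\Big)^2\frac{dr}r=\infty .$$

*Proof.* Suppose not, and dilate so that $T$ is $1$-separated. Let $\rho_j2^{jn}$ be the number of $t\in T$ with $2^{j-1}<\max t_\nu\le2^j$. Then $\rho_j\le C$.

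Fix an integer $K\ge1$ and let $j\ge K$. At most $C2^{jn-K}$ of these points have a coordinate at most $2^{j-K-1}$. The rest lie in dyadic boxes $B_j(\theta)$ with $\theta_*\ge2^{-K}$. The sum of $\theta_1\cdots\theta_n/\theta_*$ over these directions is at most $CK$: the smallest coordinate has $K+1$ possible values, and the others contribute geometric series. Proposition 5 with $\ell=1$ and Minkowski's inequality give

$$\Big(\sum_{1\le j\le J}\rho_j^2\Big)^{1/2}\le C\sqrt K+C2^{-K}\sqrt J+CK .$$

Take $K=\lceil\log_2J\rceil$. By Young's inequality, the integral up to $2^J$ is $O(\log^2J)$, a contradiction. $\square$

## 4 Non-characteristic kernels with large spectra

### 4.1 Gluing oscillations across scales

Our examples depend on two variables only, and we regard functions on $\mathbb{C}_+^2$ as functions on $\Omega$. Call a positive sequence $(m_j)_{j\ge j_1}$, with $j_1\ge1$, *regular* if $\sum m_j^2<\infty$ and $2^{-1/4}\le m_{j+1}/m_j\le2^{1/4}$.

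**Lemma 8.** *Let $(m_j)$ be regular. Let $g,a,\Theta_j,\Xi_j$ be real holomorphic functions on $\mathbb{C}_+^2$ such that*

$$\operatorname{Re}g>0,\qquad|\operatorname{Im}\Xi_j|\le\operatorname{Re}(a+\Theta_j).\tag{6}$$

*At real points, assume that $\Theta_j\ge0$, and that $\Theta_j\le2^{j+1}m_j^2$ where $g\ge2^j$. Then there are bounded real holomorphic functions $G_0,\dots,G_3$ with the following property. For all large $j$, the function $G_{j\bmod4}$ has the strict sign of $\cos\Xi_j$ at every real point where $2^j\le g\le2^{j+2}$ and $|\cos\Xi_j|=1$.*

*Proof.* Put $d_j=2^jm_j^2$, so that $d_{j+1}\ge\sqrt2\,d_j$. Let all indices run through one residue class modulo $4$, and define

$$b_j(x)=24x\sum_{k\ge j}m_k^2+192\sum_{k<j}d_k,\qquad G=\sum_je^{-b_j(g)}\,e^{-a-\Theta_j}\cos\Xi_j .$$

By (6), the $j$-th term has modulus at most $e^{-b_j(0)}$, which is summable. So $G$ is bounded and holomorphic.

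Let $2^j\le x\le2^{j+2}$. We have $b_{k+4}(x)-b_k(x)=24m_k^2(2^{k+3}-x)$. This is at least $96d_j$ for $k\ge j$, negative for $k<j$, and at most $-3d_j$ for $k=j-4$. Hence $b_k-b_j\ge3d_j$ for $k<j$, and $b_k-b_j\ge24(k-j)d_j$ for $k>j$. At real points with $g=x$, it follows that

$$\big|e^{a+\Theta_j+b_j(g)}G-\cos\Xi_j\big|\le e^{2d_j}\Big(je^{-3d_j}+\sum_{k>j}e^{-24(k-j)d_j}\Big).$$

The right side tends to $0$. $\square$

**Proposition 9.** *For every positive square-summable sequence $(m_j)_{j\ge1}$, there are a bounded real holomorphic $G\not\equiv0$ on $\mathbb{C}_+^2$ and an integer $j_0\ge1$ with the following property. Let $j\ge j_0$, let $w\in(0,\infty)^2$ satisfy $2^j\le\sqrt{w_1w_2}\le2^{j+1}$, and let $\nu\in\{1,2\}$. Then a zero of $G$ is reached from $w$ by increasing $w_\nu$ by at most $w_\nu/(2^jm_j)$.*

*Proof.* The sequence $\tilde m_j=7\sum_k2^{-|j-k|/4}m_k$ is regular. Put $M_j=2^j\tilde m_j$, which tends to infinity, and

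$$g=\sqrt{w_1}\sqrt{w_2},\qquad a=2g,\qquad\Theta_j=2M_j^2/g,\qquad\Xi_j=M_j(\log w_2-\log w_1).$$

Let $\omega=|\arg w_2-\arg w_1|$. Since $|\arg g|+\omega/2<\pi/2$, we have $\cos\arg g\ge\omega/\pi$. Therefore

$$\operatorname{Re}(a+\Theta_j)=2\big(|g|+M_j^2/|g|\big)\cos\arg g\ge\frac4\pi M_j\omega\ge|\operatorname{Im}\Xi_j|.$$

Lemma 8 applies with $(\tilde m_j)$. Take $G=G_0G_1G_2G_3$.

Multiply $w_\nu$ by $e^\tau$ for $0\le\tau\le2\pi/M_j$. For large $j$, the value of $g$ stays in $[2^j,2^{j+2}]$, while $\cos\Xi_j$ takes both values $\pm1$. So $G_{j\bmod4}$ changes sign. This also shows that no factor of $G$ vanishes identically. The displacement is at most $7w_\nu/M_j\le w_\nu/(2^jm_j)$. $\square$

### 4.2 The exact thresholds

Let $h:[0,\infty)\to(0,\infty)$ be non-decreasing. A set $S\subset\mathbb{R}_+^n$ is *$h$-dense* if $\operatorname{dist}(t,S)\le h(|t|)$ for every $t\in\mathbb{R}_+^n$.

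**Theorem 10.** *Let $n\ge2$. Every kernel with $h$-dense spectrum is characteristic if and only if*

$$\int_1^\infty\frac{dr}{r\,h(r)^2}=\infty .$$

*Proof.* Put $h_j=h(2^j)$. The integral diverges exactly when $\sum h_j^{-2}$ does.

Suppose that it diverges. Fix an interior cone $\Gamma$ and a ball $B$ whose concentric double lies in $\Gamma\cap\{1/2\le|t|\le1\}$. If $h_j\le c2^j$, take a grid of mesh $3h_j$ in $2^jB$ and move each point to a nearest point of $S$. The resulting set is $h_j$-separated, so $A_\Gamma(2^j)\ge c'2^{jn}/h_j$. The indices with $h_j>c2^j$ contribute a finite amount to $\sum h_j^{-2}$. Thus Theorem 6 applies.

Suppose that it converges, and take $G$ from Proposition 9 with $m_j=2/h_{j-1}$. Given $t\in\mathbb{R}_+^n$, let $w=(t_1+1,t_2+1)$. If $2^j\le\sqrt{w_1w_2}\le2^{j+1}$ with $j\ge j_0$, then $|t|\ge2^{j-1}$. Moving the smaller coordinate of $w$, we reach $Z_G$ within distance $2/m_j=h_{j-1}\le h(|t|)$.

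All remaining $t$ have $\min(t_1,t_2)<2^{j_0}$. To cover them, multiply $G$ by the finitely many factors $(w_\nu-x)/(w_\nu+x)$ with $\nu\in\{1,2\}$ and $x=1+kh(0)\le2^{j_0}+1$, $k=0,1,\dots$. Now $Z_G$ is $h$-dense. Choose any finite $\Lambda$ with support $Z_G$ and apply Lemma 1(ii). $\square$

The same construction shows that Theorem 6 is optimal.

**Theorem 11.** *Let $n\ge2$ and let $\Gamma$ be an interior cone. Let $N\ge0$ be non-decreasing, and suppose that the integral in (1) converges. There is a $1$-separated $T\subset\Gamma$ with $N_T(r)\ge N(r)$ for all large $r$, such that no kernel with spectrum in $T$ is characteristic.*

*Proof.* The sequence $\rho_j=2^{-jn}N(2^{j+1})+2^{-j/2}$, $j\ge1$, is square-summable. Fix a closed ball $B\subset\Gamma\cap\{2/3\le|t|\le1\}$. There is $k_0$ such that, for $t\in2^jB$, the number $\sqrt{(t_1+1)(t_2+1)}$ lies in $[2^k,2^{k+1}]$ for some $k$ with $|k-j|\le k_0$.

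Apply Proposition 9 with $m_k=K\sum_{|j-k|\le k_0}\rho_j$. For large $j$, every segment in $2^jB$ parallel to the first axis and of length $C/(K\rho_j)$ meets $Z_G$, where $C$ depends only on $B$. This length tends to infinity and is $o(2^j)$.

Take the lines parallel to the first axis whose other coordinates are integers. Divide their chords in $2^jB$ into such segments, and pick a zero in every second segment. For large $j$ this gives a $1$-separated set of at least $cK\rho_j2^{jn}$ points, with $c$ depending only on $B$. Choose $K=1/c$, and let $T$ be the union of these sets over large $j$. Then $N_T(r)\ge N(2^{j+1})\ge N(r)$ for $2^j\le r<2^{j+1}$, and Lemma 1(ii) applies. $\square$

The threshold is the same on other conic semigroups, such as the positive semidefinite matrices of order at least two.

**Corollary 12.** *Let $\mathcal K\subset\mathbb{R}^n$, $n\ge2$, be a closed convex cone with non-empty interior that contains no line. Theorems 6 and 11 hold for kernels on $\mathcal K$ given by finite measures on the dual cone $\mathcal K^*$, with interior cones taken relative to $\mathcal K^*$.*

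*Proof.* The proof of Theorem 6 uses only that $F$ is nonzero, bounded, real and holomorphic. Cover $\Gamma$ by finitely many cones, each interior to a simplicial cone contained in $\mathcal K^*$. Map each simplicial cone linearly onto the orthant, without decreasing distances, and apply that proof.

For Theorem 11, enclose $\mathcal K^*$ in a simplicial cone. Its dual lies in $\mathcal K$ and carries the two probabilities. Map the orthant linearly onto this simplicial cone, without decreasing distances, and use $N(Cr)$ in place of $N(r)$. $\square$

### 4.3 Spectra near the boundary

The interior cone in Theorem 6 cannot be replaced by the whole orthant.

**Theorem 13.** *Let $n\ge2$ and $\gamma>0$. There is a $1$-separated $T\subset\mathbb{R}_+^n$ with*

$$N_T(r)\ge c\,r^n(\log r)^{-1/2}(\log\log r)^{-\gamma}$$

*for some $c>0$ and all large $r$, such that no kernel with spectrum in $T$ is characteristic. For $\gamma\le1/2$, this set satisfies (1).*

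*Proof.* Let $\beta(s)=(1+\log(1/s))^{-1-\gamma}$ on $(0,1]$. Put $s_j=j^{-1/2}$, $\beta_j=\beta(s_j)$, $m_j=s_j\sqrt{\beta_j}$, $X_j=2^js_j/3$ and $M_j=\beta_jX_j$. The sequence $(m_j)$ is regular from some index on. Define $g=w_1$ and

$$H_s=\frac{w_1w_2}{w_2+sw_1},\qquad a=2w_1+2\int_0^1H_s\,\beta(s)\frac{ds}s,$$

$$\xi_j=\int_{s_j}^1\frac{w_1\,ds}{w_2+sw_1}=\log\frac{w_2+w_1}{w_2+s_jw_1},\qquad\Xi_j=M_j\xi_j,\qquad\Theta_j=\frac{2\pi M_jX_j}{w_1+X_j}.$$

The integral defining $a$ converges locally uniformly, because $|H_s|\le1/\operatorname{Re}(1/w_1)$. With $x_\nu=\operatorname{Re}w_\nu$, we have

$$\operatorname{Re}H_s=\frac{|w_2|^2x_1+s|w_1|^2x_2}{|w_2+sw_1|^2},\qquad s|w_1|\Big|\operatorname{Im}\frac{w_1}{w_2+sw_1}\Big|\le\frac{s|w_1||w_2|x_1+s|w_1|^2x_2}{|w_2+sw_1|^2}.$$

Let $s^*=2|w_2/w_1|$. The last fraction is at most $2\operatorname{Re}H_s$ for $s\le s^*$, and at most $\operatorname{Re}H_s+2s^*x_1/s$ for $s>s^*$. Integrating against $ds/s$ gives

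$$\beta_j|w_1|\,|\operatorname{Im}\xi_j|\le\operatorname{Re}a.$$

Since $\operatorname{Re}\Theta_j\ge0$, this proves (6) when $|w_1|\ge X_j$. When $|w_1|<X_j$, we have $\operatorname{Re}\Theta_j\ge\pi M_j\ge|\operatorname{Im}\Xi_j|$, so (6) holds again. At real points with $w_1\ge2^j$, we have $\Theta_j\le(2\pi/9)2^jm_j^2$. Lemma 8 now applies. Let $G=G_0G_1G_2G_3$.

Fix an integer $w_1\in[2^j,2^{j+1})$, and let $w_2$ run through $[s_jw_1,w_1]$. Then $\Xi_j$ decreases by at least $M_j\log(1/(4s_j))$, and $|\partial_{w_2}\Xi_j|\le M_j/(2^{j+1}s_j)\le1$. Consecutive points with $\Xi_j\in\pi\mathbb{Z}$ are thus at least $\pi$ apart, and for large $j$ they enclose a zero of $G$. Keeping a zero from every second interval, for every such $w_1$, gives at least $c\,4^jj^{-1/2}(\log j)^{-\gamma}$ points that are $1$-separated.

Take the union over large $j$, subtract $(1,1)$, and form the product with $\mathbb{N}^{n-2}$. Lemma 1(ii) completes the proof. $\square$

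**Example 1.** Suppose that the spectrum contains a separated set $T$ with $N_T(r)\ge c\,r^n(\log r)^{-\alpha}$ for large $r$. If $\alpha<1/2$, the kernel is characteristic by Theorem 7. If $\alpha=1/2$, it is characteristic by Theorem 6, provided that $T$ lies in an interior cone. For every $\alpha>1/2$, Theorem 11 gives a counterexample. When $1/2<\alpha\le1$, that counterexample has $\sum_{t\in T}|t|^{-n}=\infty$.

**Example 2.** For $0<\alpha\le1$, take the grid $\{k\log^\alpha(e+k):k\in\mathbb{N}\}^n$ as the spectrum. The kernel is characteristic, by Müntz's theorem in each variable. Now allow each grid point $t$ to move within the orthant by at most $K\log^\alpha(e+|t|)$. If $\alpha\le1/2$, Theorem 10 shows that the kernel remains characteristic for every $K$. If $\alpha>1/2$, then for every $K>0$ the points can be moved into the set $Z_G$ from the proof of Theorem 10, and the property is lost.

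## 5 Conclusions

For $n\ge2$, full support in [5, Theorem 14] can be relaxed to $h$-density exactly when $\int^\infty h(r)^{-2}dr/r$ diverges. Holes of radius $\sqrt{\log r}$ are therefore harmless, while any larger power of $\log r$ can destroy the characteristic property. In an interior cone, (1) is the optimal counting condition. These thresholds describe what density alone guarantees. An individual spectrum below them may still give a characteristic kernel.

One gap remains, for separated sets that approach the boundary. For a non-characteristic kernel, the integral in (1) truncated at $R$ is $O((\log\log R)^2)$ by Theorem 7. By Theorem 13 it can grow at least as fast as $(\log\log R)^{1-\epsilon}$, for any $\epsilon>0$. We have not determined the exact order.
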